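# Jeffreys' prior satisfies a Krichevsky-Trofimov type inequality on every regular exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a minimal $k$-dimensional exponential family with open natural parameter space let $J$ be the unnormalized Jeffreys prior, a multiple of the Hausdorff measure for the Hellinger distance. We show that for every sample of size $n$ the $J$-integral of the likelihood is at least $12^{-k-1}\left(\frac{2\pi}{n+k/2}\right)^{k/2}$ times its supremum. This bound does not depend on the family, it includes samples on the boundary, and it is optimal up to a factor exponential in $k$. For $k=1$ we find the sharp constant. We also obtain a uniform lower bound for the Hausdorff measure of Hellinger and Kullback-Leibler balls. When $J$ is finite, the asymptotic formulas of Rissanen and of Clarke and Barron follow for the whole family, with no restriction to compact parameter sets. The proof applies the area formula to the gradient of a random convex function.

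Keywords: Jeffreys' prior, Hausdorff measure, exponential family, minimax regret, area formula, Poisson process

AMS classification numbers: 62B10, 94A29, 28A78, 60D05

## 1 Introduction

Let $\mathcal F:=\{P_\vartheta\mid\vartheta\in\Theta\subset\mathbb R^k\}$ be an exponential family with densities $f_\vartheta(x)=e^{\langle\vartheta,x\rangle-\psi(\vartheta)}$ w.r.t. a $\sigma$-finite measure $\mu$ on $\mathbb R^k$. We take the family to be minimal and regular, so that $\Theta$ is the full natural parameter space and is open. Jeffreys' prior is the measure $J(d\vartheta):=\sqrt{\det I(\vartheta)}\,d\vartheta$, where $I$ is the Fisher information. Using Kirchheim's area formula [12], Doster [6] identified $J$, up to constant factors, with the Hausdorff measures for the Hellinger distance $d$ and the Kullback-Leibler distance $\mathcal K$ (cf. also [15]). This describes $J$ on infinitesimal balls. The quality of a prior for $n$ observations depends on the mass of balls of Hellinger radius about $n^{-1/2}$. Near the boundary of the family these balls need not be approximately Euclidean, however large $n$ is.

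Write $f_\vartheta^n$ for the likelihood of $n$ independent observations. As long as the maximum likelihood estimate stays in a compact subset of $\Theta$, Laplace's method shows that a compact neighbourhood of this estimate contributes

$$(1+o(1))\left(\frac{2\pi}{n}\right)^{k/2}\sup_\vartheta f^n_\vartheta \tag{1}$$

to $\int f_\vartheta^n\,dJ$. This underlies Rissanen's formula for the minimax regret [17], the formula of Clarke and Barron for the minimax redundancy [4], and the convergence of Shannon optimal priors to Jeffreys' prior [18]; cf. [9], [20] for later developments. The error in (1) depends on the family and on the compact set, and at the boundary (1) can fail.

For the multinomial family with $k+1$ outcomes the integral can be evaluated. One gets the inequality of Krichevsky and Trofimov (cf. [13], [23]), valid for all samples:

$$\int f^n_\vartheta\,dJ\ \ge\ \kappa_k(n)\,\sup_\vartheta f^n_\vartheta,\qquad \kappa_k(n):=\frac{\pi^{k/2}\,\Gamma(n+\frac12)}{\Gamma(n+\frac{k+1}2)} . \tag{2}$$

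Equality holds for constant samples. Xie and Barron [22], [23] proved the minimax formulas for the whole multinomial family, and Markov sources are treated in [21]. Grünwald and Harremoës [10] studied, for one-dimensional exponential families, the conjecture that $J$ is finite exactly when the minimax regret is finite. They proved it for a large class and showed that finite regret does not imply $J(\Theta)<\infty$. For general exponential families of higher dimension we know of no earlier estimate of the type (2).

Our main result (Theorem 3.2) is that for every regular exponential family, every $n$ and every sample

$$\int_\Theta f^n_\vartheta\,dJ\ \ge\ \gamma_k(n)\,\sup_\vartheta f^n_\vartheta,\qquad \gamma_k(n):=12^{-k-1}\left(\frac{2\pi}{n+k/2}\right)^{k/2}. \tag{3}$$

Its geometric form says that every Hellinger ball of radius $r\le1$ in $\mathcal F$ has $k$-dimensional Hausdorff measure at least $\frac1{20}(r/32)^k$.

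It follows that for regular families of any dimension a finite Jeffreys integral implies finite minimax regret (Corollary 3.4). If $J$ is finite, as it is on every finite sample space, the three asymptotic results above hold for the whole family. Rissanen's formula also holds with a conjugate weight, which allows infinite $J$ (Theorem 4.2).

We do not find the best constant in (3) for $k\ge2$. We prove (2) itself for all regular families with $k=1$, and in every dimension for some boundary cases (Theorem 3.6).

The proof of (3) constructs a random parameter which is close to the maximum likelihood estimate in Kullback-Leibler distance and whose law is dominated by a multiple of $J$. It is the minimum point of a random convex function built from a Poisson process. Producing a distribution on the parameters by solving a random equation is an idea from fiducial inference (cf. [5], [11]). The leave-one-out argument in Lemma 2.4 resembles one used for least squares (cf. [8]), and giving extra prior mass to the boundary, as in Section 4, goes back to [22], [23].

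## 2 A volume estimate for sums of exponentials

In this section $x_1,\dots,x_p$ are vectors spanning $\mathbb R^m$ and $c_1,\dots,c_p$ are positive numbers. We put $y_0:=\sum_i c_ix_i$ and, for $u\in\mathbb R^m$,

$$\Lambda(u):=\sum_{i}c_ie^{\langle u,x_i\rangle},\qquad H(u):=\sum_i c_ie^{\langle u,x_i\rangle}x_ix_i^t,\qquad D(u):=\Lambda(u)-\Lambda(0)-\langle y_0,u\rangle .$$

Thus $D\ge0$ is convex with Hessian $H$. We will construct a random point $U$ with density at most $2^{m/2}\sqrt{\det H}$ such that $E\,D(U)$ is at most about $2m$.

Define

$$\rho(s):=2(s-1+e^{-s})\ \text{ for } s>0,\qquad \rho(s):=0\ \text{ for } s\le0 .$$

The function $\rho$ is convex. Its derivative is Lipschitz continuous, takes values in $[0,2]$ and is strictly increasing on $[0,\infty)$. Moreover $\rho(s)\ge 2s^+-2$ and $\int\rho(s)e^{-s}\,ds=1$.

On $\{1,\dots,p\}\times\mathbb R$ let $dz$ be the measure which equals $c_ie^\tau d\tau$ on the $i$-th line. For $z=(i,\tau)$ put $s_z(u):=\langle u,x_i\rangle-\tau$. Then

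$$\Lambda(u)=\int\rho(s_z(u))\,dz . \tag{4}$$

Let $\xi$ be a Poisson process with intensity $dz$. Almost surely each line carries infinitely many points of $\xi$, and only finitely many below any given level. We consider only such configurations. The sum

$$F_\xi(u):=\sum_{z\in\xi}\rho(s_z(u))$$

is then locally finite and convex, and $E\,F_\xi(u)=\Lambda(u)$. Its gradient $G_\xi$ is locally Lipschitz. Off the hyperplanes $\{s_z=0\}$, $z\in\xi$, it has the continuous derivative

$$G_\xi'(u)=\sum_{z=(i,\tau)\in\xi}\rho''(s_z(u))\,x_ix_i^t .$$

**Definition 2.1** *Let $y\in\mathbb R^m$. The pair $(\xi,y)$ is called nondegenerate if $F_\xi(u)-\langle y,u\rangle$ has a minimum point which lies on none of these hyperplanes and at which $G'_\xi$ is positive definite. By convexity there is then no other minimum point. We denote it by $U(\xi,y)$.*

For $\varepsilon>0$ let $Y$ be independent of $\xi$ and uniformly distributed on the ball of radius $\varepsilon$ about $y_0$. Let $q$ be the density of $Y$, and write $U:=U(\xi,Y)$.

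**Lemma 2.2** *There are $\varepsilon_0>0$ and $B<\infty$ such that for all $\varepsilon\le\varepsilon_0$ the pair $(\xi,Y)$ is almost surely nondegenerate and $E|U|\le B$.*

Proof: Take an integer $L>\max_i c_i$. Since the $x_i$ span $\mathbb R^m$, there is an $\varepsilon_0>0$ with

$$2L\sum_i\langle u,x_i\rangle^+-\langle y_0,u\rangle\ \ge\ \sum_ic_i|\langle u,x_i\rangle|\ \ge\ 2\varepsilon_0|u| .$$

Let $\tau_i$ be the $L$-th smallest point of $\xi$ on the $i$-th line. Keeping only the first $L$ points on each line we get, for $|y-y_0|\le\varepsilon_0$,

$$F_\xi(u)-\langle y,u\rangle\ \ge\ \varepsilon_0|u|-2L\sum_i(1+\tau_i^+). \tag{5}$$

So minimum points exist, and each of them satisfies $\varepsilon_0|u|\le F_\xi(0)+2L\sum_i(1+\tau_i^+)$. The right side is integrable, because $c_ie^{\tau_i}$ has a gamma distribution.

A minimum point satisfies $G_\xi(u)=y$. By the area formula (cf. [7, 3.2.5]), $G_\xi$ maps both the union of the hyperplanes and the set $\{\det G'_\xi=0\}$ onto Lebesgue null sets. Given $\xi$, the point $Y$ almost surely avoids these sets. ∘

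From now on let $\varepsilon\le\varepsilon_0$. We use the following theorem of Ball [1]: the intersection of the unit cube of $\mathbb R^N$ with an affine subspace of codimension $m$ has $(N-m)$-dimensional volume at most $2^{m/2}$. It is proved in [1] for central sections, and by Brunn's theorem these are the largest among parallel sections.

**Lemma 2.3** *The law of $U$ has a density $g\le 2^{m/2}\sqrt{\det H}$.*

Proof: Given $\xi$, the point $U$ is the unique solution of $G_\xi(u)=Y$. By the area formula and Fubini's theorem, $U$ has the density

$$g(u)=E\left[q(G_\xi(u))\det G'_\xi(u)\right].$$

Fix $u$, and let $N_i$ be the number of $z\in\xi$ on the $i$-th line with $s_z(u)>0$. The $N_i$ are independent Poisson variables with means $c_ie^{\langle u,x_i\rangle}$. Given these numbers, the positive values $s_z(u)$ are independent and standard exponential. Hence the variables $V_z:=1-e^{-s_z(u)}$ are independent and uniform on $[0,1]$. Summing over these $z=(i,\tau)$, we have

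$$G_\xi(u)=2\sum V_z\,x_i,\qquad G'_\xi(u)=2\sum(1-V_z)\,x_ix_i^t\ \le\ 2S,\qquad\text{where } S:=\sum_iN_i\,x_ix_i^t .$$

If $\det S=0$ then $\det G'_\xi(u)=0$. Otherwise, by the coarea formula, the conditional density of $\sum V_zx_i$ at any point is the volume of a section of the cube of codimension $m$, divided by $\sqrt{\det S}$. The conditional density of $G_\xi(u)$ is therefore at most $2^{-m}2^{m/2}/\sqrt{\det S}$. Since $\int q=1$, the conditional expectation of $q(G_\xi(u))$ obeys the same bound. With $\det G'_\xi(u)\le 2^m\det S$ we obtain

$$g(u)\le 2^{m/2}\,E\sqrt{\det S}\le 2^{m/2}\sqrt{E\det S}.$$

By the Cauchy-Binet formula, $\det S=\sum_\sigma\det(x_i:i\in\sigma)^2\prod_{i\in\sigma}N_i$, where $\sigma$ runs through the $m$-element subsets of $\{1,\dots,p\}$. Independence gives $E\det S=\det H(u)$. ∘

**Lemma 2.4** *One has $E\,D(U)\le 2m+\varepsilon B$.*

Proof: The main step is the inequality

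$$E\,\Lambda(U)\le E\,F_\xi(U)+2m. \tag{6}$$

We use Mecke's formula (cf. [14, Theorem 4.1]): for measurable $\Phi\ge0$,

$$E\sum_{z\in\xi}\Phi(z,\xi,Y)=\int E\,\Phi(z,\xi\cup\{z\},Y)\,dz .$$

In particular $(\xi\cup\{z\},Y)$ is almost surely nondegenerate for almost all $z$. For a nondegenerate pair $(\xi,y)$ with minimum point $u$, and for $z=(i,\tau)\in\xi$, define

$$h(z,\xi,y):=\rho''(s_z(u))\,\langle x_i,G'_\xi(u)^{-1}x_i\rangle\ \ge 0 .$$

The sum of these numbers over $z\in\xi$ is the trace of the identity matrix, so it equals $m$.

Fix $i$ and a nondegenerate pair $(\xi,y)$ with $|y-y_0|\le\varepsilon_0$. For $\tau\in\mathbb R$ let $u_\tau$ be a minimum point of $F_\xi(u)+\rho(\langle u,x_i\rangle-\tau)-\langle y,u\rangle$. It exists by (5). Put

$$b(\tau):=\langle u_\tau,x_i\rangle,\qquad s(\tau):=b(\tau)-\tau,\qquad b_\infty:=\langle U(\xi,y),x_i\rangle .$$

For $\tau\ge b_\infty$ the added term vanishes at $U(\xi,y)$, and so $b(\tau)=b_\infty$. We claim that

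$$0\le b(\tau')-b(\tau)\le\tau'-\tau\qquad\text{for }\tau\le\tau'. \tag{7}$$

Indeed, $G_\xi(u_\tau)+\rho'(s(\tau))x_i=y$, and the same equation holds for $\tau'$. Monotonicity of the gradient $G_\xi$ yields

$$\big(\rho'(s(\tau'))-\rho'(s(\tau))\big)\big(b(\tau')-b(\tau)\big)\le0 .$$

If (7) failed, then $b(\tau')-b(\tau)$ and $s(\tau')-s(\tau)$ would be nonzero and of the same sign. The two values of $\rho'$ would then be equal, and hence zero. Both $u_\tau$ and $u_{\tau'}$ would solve $G_\xi(u)=y$, so both would equal $U(\xi,y)$. This contradiction proves (7).

Thus $b$ is Lipschitz continuous and nondecreasing. If $z=(i,\tau)$ and $(\xi\cup\{z\},y)$ is nondegenerate, implicit differentiation of the equation for $u_\tau$ gives

$$b'(\tau)=h(z,\xi\cup\{z\},y).$$

By Fubini's theorem $\int(b_\infty-b(\tau))e^\tau d\tau=\int b'(\tau)e^\tau d\tau$. Since $\rho'\le2$, it follows that

$$\int\rho(b_\infty-\tau)\,e^\tau d\tau\ \le\ \int\big[\rho(s(\tau))+2b'(\tau)\big]e^\tau d\tau .$$

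Multiply by $c_i$, sum over $i$, put $y=Y$ and take expectations. By (4) the left side becomes $E\,\Lambda(U)$. By Mecke's formula the right side becomes

$$E\sum_{z\in\xi}\big[\rho(s_z(U))+2h(z,\xi,Y)\big]=E\,F_\xi(U)+2m.$$

This is (6).

Finally $F_\xi(U)\le F_\xi(0)+\langle Y,U\rangle$, and $U$ is integrable. Hence (6) gives $E\,\Lambda(U)\le\Lambda(0)+E\langle y_0,U\rangle+\varepsilon B+2m$. ∘

**Proposition 2.5** *For every $a>0$,*

$$\int_{\{D\le a\}}e^{-D(u)}\sqrt{\det H(u)}\,du\ \ge\ (8e)^{-m/2}\left(1-e^{\frac m2-a}\right).$$

Proof: Apply Lemmas 2.3 and 2.4 with the weights $4c_i$. For each $\delta>0$ we get a random point $U$ with density at most $8^{m/2}\sqrt{\det H}$ and with $E\,D(U)\le\frac m2+\delta$. By Jensen's inequality,

$$8^{m/2}\int_{\{D\le a\}}e^{-D}\sqrt{\det H}\,du\ \ge\ E\,e^{-D(U)}-e^{-a}\ \ge\ e^{-\frac m2-\delta}-e^{-a}.$$

Let $\delta$ tend to $0$. ∘

## 3 The Hausdorff measure of balls and the Jeffreys integral of the likelihood

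For the rest of the paper let $k\ge1$, let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^k$, and put $\psi(\vartheta):=\ln\int e^{\langle\vartheta,x\rangle}\mu(dx)$. We assume the following conditions.

**E1** (minimality): The measure $\mu$ is not concentrated on an affine hyperplane.

**E2** (regularity): The parameter set is $\Theta=\{\psi<\infty\}$, and it is nonempty and open.

A family on another sample space is brought into this form by passing to its canonical statistic.

We recall some standard facts (cf. [2, chap. 1–3]). The function $\psi$ is convex and lower semicontinuous on $\mathbb R^k$ and analytic on $\Theta$, with positive definite Hessian $I$. Let $C$ be the closed convex hull of the support of $\mu$. Then $\nabla\psi$ is a diffeomorphism of $\Theta$ onto the interior of $C$. For $x\in C$ put

$$\ell_x(\vartheta):=\langle\vartheta,x\rangle-\psi(\vartheta),\qquad\psi^*(x):=\sup_\vartheta\ell_x(\vartheta)\in(-\infty,\infty].$$

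A sample of size $n$ with mean $x$ has likelihood $f^n_\vartheta=e^{n\ell_x(\vartheta)}$. If $x=\nabla\psi(\vartheta_0)$, then

$$\psi^*(x)-\ell_x(\vartheta)=\mathcal K(\vartheta_0,\vartheta):=\int f_{\vartheta_0}\ln\frac{f_{\vartheta_0}}{f_\vartheta}\,d\mu. \tag{8}$$

This function of $\vartheta$ is strictly convex, and its sublevel sets are compact subsets of $\Theta$.

The Hellinger distance $d(\vartheta,\vartheta'):=\|\sqrt{f_\vartheta}-\sqrt{f_{\vartheta'}}\|_2$ satisfies $d^2\le\mathcal K$. Let $\mathcal H^{k,d}$ and $\mathcal H^{k/2,\mathcal K}$ be the Hausdorff measures formed with the gauges $(\mathrm{diam}_d)^k$ and $(\mathrm{diam}_{\mathcal K})^{k/2}$, and let $\omega_k$ be the volume of the Euclidean unit ball. By [6, Theorem 3.3], whose smoothness conditions hold here,

$$\mathcal H^{k,d}=2^{-k/2}\,\mathcal H^{k/2,\mathcal K}=\omega_k^{-1}J \tag{9}$$

on the Borel subsets of $\Theta$.

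**Proposition 3.1** *Assume* E1 *and* E2. *For all $\vartheta_0\in\Theta$ and all real $n>0$, $a>0$,*

$$\int_{\{n\mathcal K(\vartheta_0,\cdot)\le a\}}e^{-n\mathcal K(\vartheta_0,\vartheta)}\,J(d\vartheta)\ \ge\ \left(1-e^{\frac{k+1}2-a}\right)\gamma_k(n).$$

Proof: Put $m:=k+1$. We may assume $a>\frac m2$.

First let $\mu$ have finite support. We apply Proposition 2.5 to the vectors $(1,x)\in\mathbb R^m$, $x\in\operatorname{supp}\mu$, with weights $nP_{\vartheta_0}(\{x\})$. These vectors span $\mathbb R^m$ by E1. Write $u=(u_0,\vartheta-\vartheta_0)$ and

$$s:=\Lambda(u)=n\,e^{u_0+\psi(\vartheta)-\psi(\vartheta_0)} .$$

In the coordinates $(s,\vartheta)$ we have $du=s^{-1}ds\,d\vartheta$ and

$$\det H(u)=s^{m}\det I(\vartheta),\qquad D(u)=\left(s-n-n\ln\frac sn\right)+n\mathcal K(\vartheta_0,\vartheta).$$

The bracket is nonnegative. So the integral in Proposition 2.5 is at most the integral of the assertion multiplied by

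$$\int_0^\infty e^{n-s}\left(\frac sn\right)^ns^{\frac m2-1}ds=e^nn^{-n}\,\Gamma\!\left(n+\tfrac{k+1}2\right).$$

Since $(\ln\Gamma)'(z+\frac12)>\ln z$ for $z>0$, the function $\Gamma(z+\frac12)e^zz^{-z}$ increases to its limit $\sqrt{2\pi}$. Taking $z=n+\frac k2$ and using $(z/n)^n\le e^{k/2}$, we see that the multiplier is at most $\sqrt{2\pi}\,(n+\frac k2)^{k/2}$. This proves the finite case, because $16\pi e<144$ and so

$$\frac{(8e)^{-m/2}}{\sqrt{2\pi}\,(n+k/2)^{k/2}}=(16\pi e)^{-m/2}\left(\frac{2\pi}{n+k/2}\right)^{k/2}\ \ge\ \gamma_k(n).$$

In the general case let $X$ have law $P_{\vartheta_0}$. Let $X_j$ be $X$ rounded to the lattice $j^{-1}\mathbb Z^k$ if $|X|\le j$, and let $X_j:=0$ otherwise. For $v\in\mathbb C^k$ we have

$$|e^{\langle v,X_j\rangle}|\le1+e^{\sqrt k\,|\mathrm{Re}\,v|}e^{\langle \mathrm{Re}\,v,X\rangle}.$$

Hence the Laplace transforms of the $X_j$ converge to that of $X$, pointwise and locally boundedly on $\{\mathrm{Re}\,v\in\Theta-\vartheta_0\}$. Being holomorphic, they converge locally uniformly together with their derivatives.

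Parametrize the exponential family generated by the law of $X_j$ so that this law has parameter $\vartheta_0$. Its Fisher information $I_j$ and its function $\mathcal K_j(\vartheta_0,\cdot)$ converge to $I$ and $\mathcal K(\vartheta_0,\cdot)$ locally uniformly on $\Theta$. In particular this family satisfies E1 for large $j$.

Let $\frac m2<a'<a$. On the boundary of the compact set $A:=\{n\mathcal K(\vartheta_0,\cdot)\le a\}$ we have $n\mathcal K(\vartheta_0,\cdot)=a$, and therefore $n\mathcal K_j(\vartheta_0,\cdot)>a'$ for large $j$. By convexity, $\{n\mathcal K_j(\vartheta_0,\cdot)\le a'\}\subset A$. Now apply the finite case with $a'$, let $j\to\infty$, and then let $a'$ increase to $a$. ∘

**Theorem 3.2** *Let $\mathcal F$ be a $k$-dimensional exponential family satisfying* E1 *and* E2.

(a) *For every $x\in C$ and every real $n>0$,*

$$\int_\Theta e^{n\ell_x}\,dJ\ \ge\ 12^{-k-1}\left(\frac{2\pi}{n+k/2}\right)^{k/2}e^{n\psi^*(x)} .$$

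*In particular (3) holds for every sample, whether or not the maximum likelihood estimate exists.*

(b) *For every $\vartheta_0\in\Theta$ and $0<r\le1$,*

$$\mathcal H^{k,d}\big(\{d(\vartheta_0,\cdot)\le r\}\big)\ \ge\ \mathcal H^{k,d}\big(\{\mathcal K(\vartheta_0,\cdot)\le r^2\}\big)\ \ge\ \frac1{20}\left(\frac r{32}\right)^k .$$

Proof: (a) For $x$ in the interior of $C$, use (8) and let $a\to\infty$ in Proposition 3.1.

For arbitrary $x\in C$ fix an interior point $x_0$. For $0<t<1$ put $x_t:=(1-t)x+tx_0$ and $n_t:=n/(1-t)$. Then $x_t$ is an interior point and $\ell_{x_t}\le(1-t)\ell_x+t\psi^*(x_0)$. Therefore

$$\int e^{n\ell_x}dJ\ \ge\ e^{-n_tt\psi^*(x_0)}\int e^{n_t\ell_{x_t}}dJ\ \ge\ \gamma_k(n_t)\,e^{n_t(\psi^*(x_t)-t\psi^*(x_0))}.$$

Let $t\to0$ and use that $\psi^*$ is lower semicontinuous.

(b) The first inequality follows from $d^2\le\mathcal K$. For the second take $a=k+1$ and $n=(k+1)/r^2$ in Proposition 3.1, so that $n+\frac k2\le\frac{5k}{2r^2}$. By (9) and $\omega_k\le(2\pi e/k)^{k/2}$, the Hausdorff measure of the Kullback-Leibler ball is at least

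$$(1-e^{-1})\,12^{-k-1}\left(\frac{2r^2}{5e}\right)^{k/2}\ \ge\ \frac1{20}\left(\frac r{32}\right)^k. \qquad\circ$$

**Remark 3.3** (i) The inequality for $(\ln\Gamma)'$ used above gives $\kappa_k(n)\le\left(\frac{\pi e}{n+k/2}\right)^{k/2}$. So by the equality case of (2), Theorem 3.2 (a) is optimal for all $n$ and $k$ up to a factor exponential in $k$. An exponential loss against (1) cannot be avoided, since $\kappa_k(n)\sim2^{-k/2}(2\pi/n)^{k/2}$ as $n\to\infty$.

(ii) Openness of $\Theta$ cannot be weakened to steepness. The inverse Gaussian family with mean $b$ and variance $b^3$ has $dJ=b^{-3/2}db$ and $\mathcal K(b_0,b)=(b-b_0)^2/(2b_0b^2)$. Substituting $v=\sqrt{b_0/b}$ we get, for fixed $n$ and $b_0\to\infty$,

$$\int e^{-n\mathcal K(b_0,b)}\,J(db)=\frac2{\sqrt{b_0}}\int_0^\infty e^{-n(1-v^2)^2/(2b_0)}\,dv=O\big(b_0^{-1/4}\big).$$

The regret of a probability density $g$ w.r.t. $\mu^n$ is the supremum of $\ln(\sup_\vartheta f_\vartheta^n/g)$ over all samples. By Shtarkov's theorem [19], its minimum over $g$ is $\ln S_n$, where $S_n:=\int\sup_\vartheta f^n_\vartheta\,d\mu^n$.

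**Corollary 3.4** *Assume* E1, E2 *and $J(\Theta)<\infty$.*

(a) *For every $n\ge1$ the Jeffreys mixture $J(\Theta)^{-1}\int f_\vartheta^n\,dJ$ has regret at most*

$$\frac k2\ln\frac{n+k/2}{2\pi}+\ln J(\Theta)+(k+1)\ln12 .$$

*In particular $S_n<\infty$.*

(b) *The set $C$ is a polytope, and each of its vertices is an atom of $\mu$.*

Proof: Part (a) restates (3).

For (b), the function $f^*:=\sup_\vartheta f_\vartheta$ is integrable by (a). If $\vartheta_j$ converged to a boundary point of $\Theta$, then $\psi(\vartheta_j)\to\infty$ and $f_{\vartheta_j}\to0$ pointwise. This contradicts dominated convergence, so $\Theta=\mathbb R^k$.

For a unit vector $v$ let $\beta:=\sup_{x\in C}\langle v,x\rangle$. If $\langle v,x\rangle<\beta'<\beta$, then $\psi(tv)\ge t\beta'-O(1)$, and so $f_{tv}(x)\to0$ as $t\to\infty$. Dominated convergence shows that $\beta<\infty$ and that the hyperplane $\{\langle v,\cdot\rangle=\beta\}$ has mass at least $1$ under the finite measure $f^*\mu$. Thus $C$ is compact and has finitely many exposed points, each of them an atom. By Straszewicz's theorem $C$ is their convex hull. ∘

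**Remark 3.5** If $\mu$ is supported by $p$ points, then $J(\Theta)\le\binom p{k+1}\kappa_k(0)$ (cf. [3], where this appears as a bound for the zeros of random fewnomials). Indeed, the Cauchy-Binet formula writes $\det I$ as a sum over the affinely independent $(k+1)$-element subsets of the support. Each term is at most the Fisher determinant of the family conditioned on that subset, which is a multinomial family with Jeffreys integral $\kappa_k(0)$. So on a finite sample space, Corollary 3.4 bounds the regret of the Jeffreys mixture in terms of $n$, $k$ and $p$ alone.

We now turn to the cases in which we can prove the sharp constant. A different lower bound for the volume in part (c), for finite support, is given in [16].

**Theorem 3.6** *Assume* E1 *and* E2.

(a) *If $k=1$, then $\int e^{n\ell_x}dJ\ge\kappa_1(n)\,e^{n\psi^*(x)}$ for all $x\in C$ and $n>0$.*

(b) *If $C$ is a polytope whose vertices are atoms of $\mu$, then $\int e^{n\ell_x}dJ\ge\kappa_k(n)\,e^{n\psi^*(x)}$ for every vertex $x$ and all $n\ge0$.*

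(c) *One always has $J(\Theta)\ge\kappa_k(0)$, which is the value for the multinomial family.*

Proof: (a) Fix $\vartheta_0$ and $a>0$. Write $\{\mathcal K(\vartheta_0,\cdot)\le a\}=[\vartheta_-,\vartheta_+]$, and let $\bar\vartheta$ be the midpoint of this interval. It lies at most halfway from $\vartheta_0$ to one of the endpoints, so $\mathcal K(\vartheta_0,\bar\vartheta)\le\frac a2$ by convexity. Hence

$$\int\sqrt{f_{\vartheta_-}f_{\vartheta_+}}\,d\mu=e^{\mathcal K(\vartheta_0,\bar\vartheta)-a}\le e^{-a/2}.$$

The curve $\vartheta\mapsto\sqrt{f_\vartheta}$ runs on the unit sphere of $L^2(\mu)$, and $J$ is twice its arc length. Therefore

$$J([\vartheta_-,\vartheta_+])\ \ge\ 2\arccos e^{-a/2}=\int_{e^{-a}}^1\frac{dt}{\sqrt{t(1-t)}} .$$

Integration against $ne^{-na}da$ gives

$$\int e^{-n\mathcal K(\vartheta_0,\cdot)}dJ\ \ge\ \int_0^1t^{n-\frac12}(1-t)^{-\frac12}dt=\kappa_1(n).$$

Boundary points of $C$ are treated as in Theorem 3.2.

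(b) Choose faces $\{x\}=C_0\subset C_1\subset\dots\subset C_k=C$ with $\dim C_j=j$. After an affine change of coordinates we have $x=0$, the face $C_j$ spans the space of the first $j$ coordinates, and the $j$-th coordinate is positive on $C_j\setminus C_{j-1}$. This last set contains a vertex, so it has positive measure.

Put $q_0(\vartheta):=P_\vartheta(C_0)$ and $q_j(\vartheta):=P_\vartheta(C_j\setminus C_{j-1})$. The quotient $q_j/q_0$ depends only on the first $j$ coordinates of $\vartheta\in\Theta=\mathbb R^k$. As a function of the $j$-th coordinate it increases continuously and strictly from $0$ to $\infty$. Hence $\vartheta\mapsto(q_0,\dots,q_k)$ is a bijection onto the multinomial family. In particular $\sup q_0=1$, and so $e^{\ell_x-\psi^*(x)}=q_0$.

This bijection is induced by a statistic. It therefore does not increase Hellinger distances, nor Hausdorff measures (cf. [6, Lemma 2.5]). By (9), $\int q_0^n\,dJ$ is at least the corresponding integral for the multinomial family, which is the Dirichlet integral $\kappa_k(n)$.

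(c) If $J(\Theta)<\infty$, combine Corollary 3.4 (b) with part (b) for $n=0$. ∘

We leave open whether $\gamma_k(n)$ can be replaced by $\kappa_k(n)$ in Theorem 3.2 (a) for $k\ge2$.

## 4 Minimax regret and redundancy of the whole family

We keep the conditions E1 and E2. By Theorem 3.2 the boundary costs at most a bounded factor. We show that this factor can be paid for with an arbitrarily small amount of prior mass.

For a nonempty compact set $A\subset\Theta$ and a bounded continuous function $\varphi$ on $\Theta$ define

$$J_{A,\varphi}:=e^{\varphi}\left(1+M\,1_{\Theta\setminus A}\right)J,\qquad M:=2\cdot12^{k+1}e^{\frac k2+2\|\varphi\|_\infty}.$$

Note that $M$ does not depend on $A$. By $A'\subset\Theta$ we denote a compact neighbourhood of $A$.

**Lemma 4.1** (a) *For $x=\nabla\psi(\hat\vartheta)$ and $n\to\infty$, uniformly for $\hat\vartheta$ in compact subsets of $\Theta$,*

$$\int e^{n\ell_x}dJ_{A,\varphi}\ \ge\ (1-o(1))\,e^{\varphi(\hat\vartheta)}\left(\frac{2\pi}n\right)^{k/2}e^{n\psi^*(x)} .$$

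(b) *For all large $n$ and all $x\in C\setminus\nabla\psi(A')$,*

$$\int e^{n\ell_x}dJ_{A,\varphi}\ \ge\ e^{\frac k2+\|\varphi\|_\infty}\left(\frac{2\pi}n\right)^{k/2}e^{n\psi^*(x)} .$$

Proof: Part (a) is Laplace's method, since $J_{A,\varphi}\ge e^\varphi J$.

For (b) let $\delta:=\min\{\mathcal K(\vartheta',\vartheta)\mid\vartheta'\in\partial A',\ \vartheta\in A\}>0$. Fix $\vartheta\in A$. The convex function $y\mapsto\psi^*(y)-\ell_y(\vartheta)$ vanishes at $\nabla\psi(\vartheta)$. By (8) it is at least $\delta$ where the segment from $\nabla\psi(\vartheta)$ to $x$ meets $\nabla\psi(\partial A')$. So it is at least $\delta$ at $x$. If $\psi^*(x)<\infty$, Theorem 3.2 now gives

$$\int_{\Theta\setminus A}e^{n\ell_x}dJ\ \ge\ \left(\gamma_k(n)-J(A)e^{-n\delta}\right)e^{n\psi^*(x)} .$$

For large $n$ the bracket exceeds $\frac12\,12^{-k-1}(2\pi/n)^{k/2}$, and (b) follows from the choice of $M$. If $\psi^*(x)=\infty$, the integral over $\Theta$ is infinite by Theorem 3.2, and (b) holds as well. ∘

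To include families with $J(\Theta)=\infty$ we allow a conjugate weight $w:=e^{n_0\ell_{x_0}}$, where $n_0\ge0$ and $x_0\in C$. Put

$$S_n(w):=\int\sup_\vartheta\big(w(\vartheta)f_\vartheta^n\big)\,d\mu^n .$$

For $n_0=0$ this is $S_n$. For $n_0>0$ its logarithm is the minimax regret conditional on an initial sample with likelihood $w$ (cf. [9, chap. 11]).

The minimax redundancy, and the Shannon information of a prior probability $\Pi$ on $\Theta$, are

$$R_n:=\inf_Q\sup_{\vartheta\in\Theta}\mathcal K(P^n_\vartheta,Q),\qquad\mathcal I_n(\Pi):=\inf_Q\int\mathcal K(P_\vartheta^n,Q)\,\Pi(d\vartheta)\ \le\ R_n .$$

Here $Q$ runs through all probability measures for samples of size $n$.

**Theorem 4.2** *Let $\mathcal F$ be a $k$-dimensional exponential family satisfying* E1 *and* E2. *In (a) and (b) the limits may be infinite.*

(a) *For every conjugate weight, $(2\pi/n)^{k/2}S_n(w)\to\int w\,dJ$. In particular*

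$$\ln S_n-\frac k2\ln\frac n{2\pi}\ \longrightarrow\ \ln J(\Theta).$$

(b) *One has*

$$R_n-\frac k2\ln\frac n{2\pi e}\ \longrightarrow\ \ln J(\Theta).$$

(c) *If $J(\Theta)<\infty$, there are priors $\Pi_n$ with $R_n-\mathcal I_n(\Pi_n)\to0$. Every such sequence converges weakly on $\Theta$ to the normalized Hausdorff measure $\bar J:=J/J(\Theta)$.*

Proof: Let $\bar x$ be the sample mean, and let $\hat\vartheta:=(\nabla\psi)^{-1}(\bar x)$ whenever this is defined.

(a) Put $N:=n+n_0$ and $\tilde x:=(n\bar x+n_0x_0)/N\in C$, so that $wf^n_\vartheta=e^{N\ell_{\tilde x}(\vartheta)}$. Lemma 4.1 with $\varphi=0$ gives, uniformly over all samples,

$$\sup_\vartheta wf^n_\vartheta\ \le\ (1+o(1))\left(\frac N{2\pi}\right)^{k/2}\int wf^n_\vartheta\,dJ_{A,0}.$$

Integrating over the samples, we see that the upper limit in (a) is at most $\int w\,dJ+M\int_{\Theta\setminus A}w\,dJ$. This tends to $\int w\,dJ$ as $A$ exhausts $\Theta$.

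Conversely, for samples with $\tilde x\in\nabla\psi(A')$, Laplace's method gives uniformly

$$\int_Awf_\vartheta^n\,dJ\ \le\ (1+o(1))\left(\frac{2\pi}N\right)^{k/2}\sup_\vartheta wf_\vartheta^n .$$

For $\vartheta\in A$ the $P^n_\vartheta$-probability of these samples tends to $1$. Integrating over them, we see that the lower limit is at least $\int_Aw\,dJ$. This proves (a).

(b) The lower bound is due to Clarke and Barron [4]; we include a short argument. Let $J(A)>0$ and let $\Pi$ be the normalized restriction of $J$ to $A$. Put $\tilde\vartheta:=\hat\vartheta$ if $\bar x\in\nabla\psi(A')$, and let $\tilde\vartheta$ be a fixed point of $A$ otherwise.

The number $\mathcal I_n(\Pi)$ is the expected logarithm of the ratio of posterior to prior density. It can only decrease if the posterior is replaced by the normal law with mean $\tilde\vartheta$ and covariance $(nI(\tilde\vartheta))^{-1}$. Thus

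$$\mathcal I_n(\Pi)\ \ge\ \frac k2\ln\frac n{2\pi}+\ln J(A)+\frac12E\ln\frac{\det I(\tilde\vartheta)}{\det I(\vartheta)}-\frac n2E\big\langle\tilde\vartheta-\vartheta,\,I(\tilde\vartheta)(\tilde\vartheta-\vartheta)\big\rangle .$$

For $\vartheta\in A$ the distance $|\tilde\vartheta-\vartheta|$ is at most a constant times $|\bar x-\nabla\psi(\vartheta)|$. So $\sqrt n(\tilde\vartheta-\vartheta)$ has bounded fourth moments. By the central limit theorem, the last two terms tend to $0$ and $-\frac k2$. Letting $A$ exhaust $\Theta$ we get

$$\liminf_n\Big(\sup_\Pi\mathcal I_n(\Pi)-\frac k2\ln\frac n{2\pi e}\Big)\ \ge\ \ln J(\Theta). \tag{10}$$

For the upper bound assume $J(\Theta)<\infty$. Let $Z:=J_{A,\varphi}(\Theta)$, and let $Q_n$ be the mixture of the $P_\vartheta^n$ w.r.t. $J_{A,\varphi}/Z$. We claim that, uniformly in $\vartheta\in\Theta$,

$$\mathcal K(P_\vartheta^n,Q_n)\ \le\ \frac k2\ln\frac n{2\pi e}+\ln Z-\varphi(\vartheta)+o(1). \tag{11}$$

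The left side equals

$$\ln Z+E_\vartheta\Big[n\ell_{\bar x}(\vartheta)-\ln\int e^{n\ell_{\bar x}}dJ_{A,\varphi}\Big].$$

The expression in square brackets is concave in $\bar x$. If $\vartheta\notin A'$, Jensen's inequality bounds its expectation by its value at $\nabla\psi(\vartheta)$, and (11) follows from Lemma 4.1 (b).

Now let $\vartheta\in A'$, and let $A''\subset\Theta$ be a compact neighbourhood of $A'$. Put $\varphi_n:=\varphi(\hat\vartheta)$ if $\bar x\in\nabla\psi(A'')$, and $\varphi_n:=\|\varphi\|_\infty$ otherwise. The two parts of Lemma 4.1 yield

$$\mathcal K(P^n_\vartheta,Q_n)\ \le\ \frac k2\ln\frac n{2\pi}+\ln Z-E_\vartheta\varphi_n-E_\vartheta\big[n(\psi^*(\bar x)-\ell_{\bar x}(\vartheta))\big]+o(1).$$

Uniformly for $\vartheta\in A'$ we have $E_\vartheta\varphi_n\to\varphi(\vartheta)$. Also uniformly on $A'$, the nonnegative variable $n(\psi^*(\bar x)-\ell_{\bar x}(\vartheta))$ converges in law to $\frac12\chi^2_k$, by the central limit theorem and Taylor's formula. Fatou's lemma now gives (11).

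Take $\varphi=0$ in (11) and let $A$ exhaust $\Theta$. Then $Z\to J(\Theta)$, and together with (10) this proves (b).

(c) The existence of the priors follows from (b) and (10). Let $\Pi_n$ be any such sequence. Integrate (11) w.r.t. $\Pi_n$, compare with (b), and let $A$ exhaust $\Theta$. This gives

$$\limsup_n\int\varphi\,d\Pi_n\ \le\ \ln\int e^\varphi\,d\bar J$$

for every bounded continuous $\varphi$. Replace $\varphi$ by $\pm t\varphi$, divide by $t>0$ and let $t\to0$. We obtain $\int\varphi\,d\Pi_n\to\int\varphi\,d\bar J$. ∘

**Remark 4.3** If $J(\Theta)<\infty$, the proof also provides one strategy which is asymptotically minimax for both regret and redundancy. Multiply Jeffreys' prior by the constant $1+2\cdot12^{k+1}e^{k/2}$ outside a compact set $A_n$, normalize, and let $A_n$ exhaust $\Theta$ slowly enough.

## References

[1] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis (1987–88)*, Lecture Notes in Math. 1376, pages 251–260. Springer, 1989.

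[2] L.D. Brown. *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics, Hayward, 1986.

[3] P. Bürgisser, A.A. Ergür and J. Tonelli-Cueto. On the number of real zeros of random fewnomials. *SIAM J. Appl. Algebra Geom.*, 3:721–732, 2019.

[4] B.S. Clarke and A.R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 41:37–60, 1994.

[5] A.P. Dempster. New methods for reasoning towards posterior distributions based on sample data. *Ann. Math. Statist.*, 37:355–374, 1966.

[6] W. Doster. Jeffreys' prior is the Hausdorff measure for the Hellinger and Kullback-Leibler distances. Preprint, Universität Kaiserslautern, 1998.

[7] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[8] J. Forster and M.K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64:76–102, 2002.

[9] P.D. Grünwald. *The Minimum Description Length Principle.* MIT Press, 2007.

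[10] P. Grünwald and P. Harremoës. Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families. In *Proc. IEEE Int. Symp. Inform. Theory*, pages 714–718, 2009.

[11] J. Hannig, H. Iyer, R.C.S. Lai and T.C.M. Lee. Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.*, 111:1346–1361, 2016.

[12] B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. Amer. Math. Soc.*, 121:113–123, 1994.

[13] R.E. Krichevsky and V.K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory*, 27:199–207, 1981.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[15] H.V. Lê and A.A. Tuzhilin. Nonparametric estimations and the diffeological Fisher metric. arXiv:2011.13418, 2020.

[16] L. Mathis. Real Gaussian exponential sums via a real moment map. arXiv:2411.11345, 2024.

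[17] J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, 42:40–47, 1996.

[18] H.R. Scholl. Shannon optimal priors on independent identically distributed statistical experiments converge weakly to Jeffreys' prior. *Test*, 7:75–94, 1998.

[19] Yu.M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 23:175–186, 1987.

[20] J. Takeuchi and A.R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

[21] J. Takeuchi, T. Kawabata and A.R. Barron. Properties of Jeffreys mixture for Markov sources. *IEEE Trans. Inform. Theory*, 59:438–457, 2013.

[22] Q. Xie and A.R. Barron. Minimax redundancy for the class of memoryless sources. *IEEE Trans. Inform. Theory*, 43:646–657, 1997.

[23] Q. Xie and A.R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory*, 46:431–445, 2000.
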